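# The Limits of Population Monotonicity in Newsvendor Games with Positively Dependent Demands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Gao, Hu, and Wang obtained population monotonic allocation schemes for newsvendor games with independent log-concave demands. We determine how much of this guarantee survives under positive dependence. The *monotonicity gap* of a game is the least $\gamma$ for which some population monotonic scheme collects at least $1/\gamma$, and at most all, of every coalition's cost. For $n$ jointly normal demands with correlations in $[0,\rho]$, where $1/\rho$ is an integer, the worst-case gap is $(27\rho n/256)^{1/4}$ up to an additive error of two. For nonnegative combinations of independent factors with arbitrary integrable distributions, and a fixed critical fractile $\tau$, it is asymptotic to $(27n/256)^{1/4}\sqrt{\tau(1-\tau)}/\phi(\Phi^{-1}(\tau))$. When we assume only that the total demands of disjoint coalitions are positively quadrant dependent, we give a formula that is correct within a factor of two for every $n$ and $\tau$. Its order is $n^{1/4}$ for fixed $\tau$ and $n^{1/2}$ for $\tau\ge 1-1/n$. The lower bounds apply to every allocation scheme.

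**Keywords:** inventory centralization • cooperative games • population monotonicity • positive dependence • budget balance

## 1. Introduction

The members of a purchasing cooperative seldom serve unrelated markets. A cold spell sells heaters in every hardware store of a region, and a bad flu season empties the shelves of neighboring pharmacies together. Such firms still gain from pooling inventory, particularly across regions. If the cooperative is to grow by consent, however, it must bill its members so that none of them loses when another firm is admitted.

A *population monotonic allocation scheme* (PMAS), introduced by Sprumont (1990), meets this requirement while allocating each coalition's full cost. Chen et al. (2019) study such schemes in the newsvendor game. They prove that the dual-based scheme is a PMAS when demands are independent and log-concave, either all continuous or all discrete. For dependent demands they give a sufficient condition in terms of copulas. They also exhibit a game with no PMAS and ask for a better understanding of the limits on cooperation.

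Their counterexample relies on demands that cancel each other exactly. It leaves open what happens when demands move together. One might hope that a PMAS then exists, or that one nearly exists if the correlations are weak. We show that both hopes fail, and we determine by how much. Our measure is the *monotonicity gap*, the least $\gamma$ such that a population monotonic scheme can recover a fraction $1/\gamma$ of every coalition's cost without ever overcharging. Let $n$ be the number of players, let $\tau$ be the critical fractile, and put
$$\theta=(27/256)^{1/4}\approx 0.570 .$$
We obtain three main results.

1. When the total demands of disjoint coalitions are positively quadrant dependent, the worst-case gap is within a factor of two of the pooling gain of $\lfloor\sqrt n\rfloor$ independent newsvendors with Bernoulli$(1-\tau)$ demands. This holds for all $n$ and $\tau$.

2. When demands are jointly normal with correlations in $[0,\rho]$, and $1/\rho$ is an integer, the worst-case gap lies between $\theta(\rho n)^{1/4}-1$ and $\theta(\rho n)^{1/4}+2$. For general $\rho$, it stays bounded if and only if $\rho n$ does.

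3. When demands are nonnegative linear combinations of independent integrable factors, and $\tau$ is fixed, the worst-case gap is asymptotic to $\theta n^{1/4}/\kappa_\tau$ for an explicit constant $\kappa_\tau$. Bernoulli factors are asymptotically the worst.

Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats general positive dependence, Section 5 derives the sharp constants, and Section 6 discusses limitations and open problems. The main proofs are in the appendix.

## 2. Literature Review

Eppen (1979) measures the savings from inventory pooling, and Hartman et al. (2000) study their division as a cooperative game. Müller et al. (2002) and Slikker et al. (2001) prove that the core is always nonempty. Montrucchio and Scarsini (2007) and Chen and Zhang (2009) identify the dual-based core allocation.

The closest work to ours is Chen et al. (2019), described above. Özen et al. (2011) give conditions for convexity, which implies that a PMAS exists. More recently, Blier-Wong and Lauzier (2026) give sufficient conditions for population monotonicity in risk-sharing pools. These results concern exact schemes. We know of no earlier bounds on the approximation attainable in newsvendor games with positively dependent demands.

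In mechanism design, population monotonicity is called cross-monotonicity (Moulin and Shenker 2001), and partial cost recovery is its standard relaxation (Jain and Vazirani 2001, Pál and Tardos 2003). Immorlica et al. (2008) prove impossibility results for covering and facility location games by averaging over random coalitions. Proposition 1 applies their method. Most of our work goes into showing that the resulting bound cannot be improved.

The upper bounds also borrow ideas. The comparison of positively dependent sums with independent ones is due to Denuit et al. (2001). Raising charges until some coalition pays its full cost is familiar from egalitarian and primal–dual cost sharing (Dutta and Ray 1989, Jain and Vazirani 2001). Our weights use symmetric matrix scaling (Sinkhorn 1964, Marshall and Olkin 1968) and, for factor models, a product maximization in the spirit of Lozanovskii (1969).

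## 3. Problem Formulation

Let $N=\{1,\dots,n\}$. Player $i$ has an integrable demand $X_i$, and $X_S=\sum_{i\in S}X_i$. For a vector $y$, write $y(S)=\sum_{i\in S}y_i$. With unit holding cost $h>0$ and unit shortage cost $p>0$, define
$$\psi(X)=\min_{q\in\mathbb R}E[h(q-X)^++p(X-q)^+],\qquad c(S)=\psi(X_S),\qquad c_i=c(\{i\}).$$
A constraint $q\ge0$ would be inactive for nonnegative demands and for normal demands with large enough means. Purchase costs are not included. The critical fractile is $\tau=p/(p+h)$. Our results concern ratios of costs, so we normalize $ph=1$.

Call a random variable $\pi$ a *price* if $-h\le\pi\le p$ and $E\pi=0$. Newsvendor duality (Chen and Zhang 2009) states that
$$\psi(X)=\max\{E[\pi X]:\pi\text{ is a price}\},\tag{1}$$
and that a nondecreasing function of $X$ attains the maximum. We write $\pi_S$ for such a maximizer when $X=X_S$. The dual-based allocation charges $E[\pi_SX_i]$ to player $i\in S$. Every price has $E\pi^2\le1$, because $E[(p-\pi)(\pi+h)]\ge0$.

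The functional $\psi$ is translation invariant, positively homogeneous, subadditive, Lipschitz in $L^1$, and increasing in the convex order $\le_{cx}$. If $X$ is normal with standard deviation $\sigma$, then $\psi(X)=\kappa_\tau\sigma$, where
$$\kappa_\tau=(p+h)\,\phi(\Phi^{-1}(\tau))=\frac{\phi(\Phi^{-1}(\tau))}{\sqrt{\tau(1-\tau)}}\le 1$$
and $\phi,\Phi$ are the standard normal density and distribution function.

An allocation scheme assigns a real charge $l_{i,S}$ to each $i\in S\subseteq N$. Its revenue from $S$ is $l(S)=\sum_{i\in S}l_{i,S}$. It is *population monotonic* if $l_{i,S}\ge l_{i,T}$ whenever $i\in S\subseteq T$.

**Definition 1.** For $\gamma\ge1$, a $\gamma$-PMAS is a population monotonic scheme with $c(S)/\gamma\le l(S)\le c(S)$ for all $S$. The *monotonicity gap* $\gamma(c)$ is the least such $\gamma$, or $\infty$ if there is none.

The largest feasible $1/\gamma$ is the value of a linear program, so a finite gap is attained. In particular, $\gamma(c)=1$ exactly when the game has a PMAS. Deleting players cannot increase the gap.

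**Remark 1.** One could instead allocate the full cost and allow a member's bill to grow by a factor of at most $\gamma$ as the coalition expands. If $l'$ is such a scheme, then $l_{i,T}=\min_{i\in S\subseteq T}l'_{i,S}$ is a $\gamma$-PMAS. Conversely, scaling a nonnegative $\gamma$-PMAS up to the full cost in each coalition gives such a scheme. All our upper bounds use nonnegative charges, so Propositions 2–4 hold under either interpretation.

Call a scheme *admissible* if it is nonnegative and population monotonic and satisfies $l(S)\le c(S)$ for all $S$. Convex combinations of admissible schemes are admissible. Hence, for admissible schemes $l^j$ and positive numbers $\gamma_j$ with sum at least one,
$$c(S)\le\sum_j\gamma_j\,l^j(S)\ \text{ for all }S\quad\Longrightarrow\quad\gamma(c)\le\sum_j\gamma_j.\tag{2}$$

## 4. Positively Dependent Demands

**Definition 2.** Demands are *positively dependent* if, for all disjoint $S,T\subseteq N$ and all $x,y$,
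$$P(X_S\le x,\ X_T\le y)\ge P(X_S\le x)\,P(X_T\le y).$$

This is positive quadrant dependence (Lehmann 1966) of the coalition totals. For continuous demands, it says that the copula of $(X_S,X_T)$ dominates the independence copula. It holds for jointly normal demands with nonnegative correlations. It also holds whenever the demands are nondecreasing functions of a common family of independent variables (Esary et al. 1967).

The lower bounds in Propositions 2–4 come from one construction. In a *regional game*, there are $m$ regions with $k$ players each. Every player in region $r$ has demand $Z_r$, where $Z_1,\dots,Z_m$ are independent, identically distributed, and nonconstant.

**Proposition 1.** *Every regional game satisfies*
$$\gamma(c)\ \ge\ \frac{m\,\psi(kZ_1+Z_2+\dots+Z_m)}{(k+m-1)\,\psi(Z_1+\dots+Z_m)}\ \ge\ \frac{k}{k+m-1}\cdot\frac{m\,\psi(Z_1)}{\psi(Z_1+\dots+Z_m)}.$$

A coalition with one member from each region is well diversified, so its members pay little on average. Now admit the rest of one region. Each member of the enlarged coalition belongs to a well-diversified subcoalition and may keep the charge it had there. The enlarged coalition itself is concentrated and expensive.

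**Example 1.** Take $m=k=2$ and normal demands. Proposition 1 gives $\gamma(c)\ge\sqrt{10}/3>1$. Thus four nonnegatively correlated normal demands can rule out a PMAS, whatever $p$ and $h$ are.

By the law of large numbers, the bound tends to infinity with $k=m$ for every nonconstant integrable distribution. Log-concavity of the marginals therefore offers no protection.

To state the worst case, let $B_1,B_2,\dots$ be independent, each equal to $p$ with probability $1-\tau$ and to $-h$ otherwise. They have mean zero and variance one, and $\psi(B_1)=1$. Define
$$G_\tau(m)=\frac{m}{\psi(B_1+\dots+B_m)}.$$
This is the factor by which pooling reduces the cost of $m$ independent newsvendors with Bernoulli$(1-\tau)$ demands. Let $\Gamma^+(n,\tau)$ be the supremum of $\gamma(c)$ over $n$-player games with positively dependent demands.

**Proposition 2.** *For every $n\ge1$ and $\tau\in(0,1)$,*
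$$\tfrac12\,G_\tau(\lfloor\sqrt n\rfloor)\ \le\ \Gamma^+(n,\tau)\ \le\ 2\,G_\tau(\lfloor\sqrt n\rfloor).$$

The upper bound averages two schemes. One bills only the $\lfloor\sqrt n\rfloor$ members with the largest stand-alone costs. The other levies fixed fees, which are constructed greedily. We show that the two together cover the required fraction of every dual-based allocation.

**Corollary 1.** *For fixed $\tau$, $\Gamma^+(n,\tau)=\Theta(n^{1/4})$. If $\tau\ge1-1/n$, then $\lfloor\sqrt n\rfloor/3\le\Gamma^+(n,\tau)\le2\sqrt n$.*

## 5. Gaussian and Factor Demands

For two important classes, the regional construction gives the exact leading constant. The matching scheme charges in proportion to fixed weights, at the highest rate that overcharges no subcoalition.

**Lemma 1.** *Suppose $w\ge0$ satisfies $w(R)\le c(R)^{4/3}$ for all $R\subseteq N$. Put*
$$l_{i,S}=w_i\min\{c(R)/w(R):R\subseteq S,\ w(R)>0\},$$
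*with $l_{i,S}=0$ if $w_i=0$. Then $l$ is admissible. Moreover, every $S$ contains a set $K$ such that*
$$c(S)\le l(S)+c(K)\qquad\text{and}\qquad w(K)^{3/4}\le\theta\,l(S).$$

It remains to find weights that are small enough for the lemma and large enough to control $c(K)$.

***Special Case 1: Normal demands.*** Let $\Gamma^{G}(n,\rho)$ be the supremum of $\gamma(c)$ over $n$ jointly normal demands with arbitrary positive variances and all pairwise correlations in $[0,\rho]$. It does not depend on $\tau$.

**Proposition 3.** *For every $n\ge1$ and $\rho\in(0,1]$,*
$$\theta\left(\frac{n}{\lceil1/\rho\rceil}\right)^{1/4}-1\ \le\ \Gamma^{G}(n,\rho)\ \le\ \theta(\rho n)^{1/4}+2 .$$
*The lower bound holds even with equal variances.*

The weights are $w_i=(\sigma_id_i)^{2/3}$, where $\sigma_i$ is the standard deviation of $X_i$ and $d$ comes from the doubly stochastic scaling of the covariance matrix. For the lower bound, we split each regional player into $\lceil1/\rho\rceil$ mutually independent players.

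The proposition shows how little independence can be relaxed. A cap on nonnegative correlations guarantees a constant fraction of the cost only if the cap is $O(1/n)$. The conclusion does not depend on singular covariance matrices, since small independent noise changes every cost by an arbitrarily small proportion.

For scale, consider 3,200 players with nonnegatively correlated normal demands. Their gap never exceeds 6.3. With 32 regions of 100 players, it exceeds 4.3.

**Remark 2.** The minimization over subsets can be avoided at the price of a larger constant. With the same weights, and costs measured in units of $\kappa_\tau$, the scheme $w_i/w(S)^{1/4}$ is admissible. Inequality (A.2) shows that mixing it with the variance-proportional scheme used there gives a $(1+(\rho n)^{1/4})$-PMAS.

***Special Case 2: Systematic risks.*** Chen et al. (2019) consider normal demands that share one common factor. We allow any finite number of factors with any integrable distributions. In a *factor game*,
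$$X_i=\sum_rA_{ir}Z_r,\qquad A_{ir}\ge0,$$
where the $Z_r$ are independent. Let $\Gamma^{F}(n,\tau)$ be the supremum of $\gamma(c)$ over $n$-player factor games.

**Proposition 4.** *For every fixed $\tau\in(0,1)$,*
$$\lim_{n\to\infty}\frac{\Gamma^{F}(n,\tau)}{n^{1/4}}=\frac{\theta}{\kappa_\tau}.$$

The factors may have infinite variance, so there may be no covariance matrix to scale. We work instead with the prices in (1), which are bounded. A product maximization supplies the weights, and the central limit theorem, applied to prices, supplies $\kappa_\tau$. Table 1 shows how the constant varies with the service level.

**Table 1.** Limit of the Worst-Case Gap Divided by $n^{1/4}$

| $\tau$ | 0.50 | 0.90 | 0.95 | 0.99 |
|---|---|---|---|---|
| Normal, nonnegative correlations | 0.57 | 0.57 | 0.57 | 0.57 |
| Factor games | 0.71 | 0.97 | 1.20 | 2.13 |

## 6. Further Limits and Open Problems

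Two examples show that the upper bounds cannot be extended in two natural directions. In both, $Z$ and $Z'$ are independent standard normal variables, and costs are in units of $\kappa_\tau$.

**Negative Correlations.** The sign restriction is essential, even when correlations are very weak.

**Example 2.** Let $X_1=X_2=Z$ and $X_3=X_4=-Z$. This is a normal version of the counterexample of Chen et al. (2019), and their argument extends to any $\gamma$-PMAS:
$$l_{2,\{2,3\}}\ge l_{2,\{1,2,3\}}\ge c(\{1,2,3\})/\gamma-c(\{1,3\})>0.$$
By symmetry $l_{3,\{2,3\}}>0$, which contradicts $c(\{2,3\})=0$. Now split each player into $b$ players as in (A.3). The resulting game has $n=4b$ players, correlations of absolute value at most $4/n$, and an infinite gap.

**Core Allocations.** The full-cost schemes of Remark 1 need not select core allocations. If that is also required, no bound is possible.

**Example 3.** Let $X_1=\varepsilon Z'$, $X_2=Z'$, and $X_3=X_4=Z$, with $\varepsilon>0$. Every core allocation of $\{1,3,4\}$ charges player 1 at most
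$$c(\{1,3\})+c(\{1,4\})-c(\{1,3,4\})=2\sqrt{1+\varepsilon^2}-\sqrt{4+\varepsilon^2}\le\varepsilon^2.$$
Every core allocation of $N$ charges that player at least
$$c(N)-c(\{2,3,4\})=\sqrt{4+(1+\varepsilon)^2}-\sqrt5\ge\varepsilon/\sqrt5.$$
Under any rule that selects from the core, including the dual-based rule, one admission can therefore multiply a member's bill by an arbitrarily large factor.

**Remaining Questions.** We have not found the leading constant for the whole class in Definition 2. For fixed $\tau$, the ratio $\Gamma^+(n,\tau)/n^{1/4}$ lies asymptotically between $\theta/\kappa_\tau$ and $2/\kappa_\tau$. It would be interesting to know whether factor games are extremal. The leading constant in Proposition 3 also remains open for fixed $\rho$ when $1/\rho$ is not an integer.

## Appendix

### Proof of Proposition 1

Let $l$ be a $\gamma$-PMAS. Choose a player $I_r$ uniformly and independently from each region $r$. Put $I=\{I_1,\dots,I_m\}$ and $a_r=E[l_{I_r,I}]$. Since $l(I)\le c(I)$,
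$$\sum_ra_r\le\psi(Z_1+\dots+Z_m).$$

Let $T_r$ be the union of $I$ and region $r$. For $s\ne r$, player $I_s$ pays no more in $T_r$ than in $I$. A player $i$ of region $r$ pays no more in $T_r$ than in $(I\setminus\{I_r\})\cup\{i\}$. The expectations of these last $k$ charges sum to $ka_r$. Hence
$$\frac{\psi(kZ_1+Z_2+\dots+Z_m)}{\gamma}\le E[l(T_r)]\le ka_r+\sum_{s\ne r}a_s.$$
Summing over $r$ gives the first inequality. The second holds because adding an independent variable cannot decrease $\psi$, by Jensen's inequality. □

### Proof of Proposition 2

We first compare the game with one that has two-point demands.

**Lemma 2.** *Let demands be positively dependent, and let $S_1,\dots,S_j$ be disjoint subsets of $S$. Then, for every $m\ge j$,*
$$c(S)\ \ge\ \psi\Big(\sum_{r=1}^jc(S_r)B_r\Big)\ \ge\ \frac1{G_\tau(m)}\sum_{r=1}^jc(S_r).$$
*In particular, $c$ is nondecreasing.*

*Proof of Lemma 2.* For integrable $U$ and $V$,
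$$E(U+V-q)^+=\int_{\mathbb R} P(U>t,\ V>q-t)\,dt.$$
The sum of a positively quadrant dependent pair therefore dominates, in convex order, the sum of an independent pair with the same marginals. Adding an independent variable preserves the convex order. By induction, $X_S$ dominates a sum of independent copies of $X_{S_1},\dots,X_{S_j}$ and of the total demand of the remaining members of $S$. After centering, the last summand can be dropped by Jensen's inequality.

Next, every integrable $U$ satisfies $\psi(U)B_1\le_{cx}U-EU$. To see this, write $U=F^{-1}(W)$ with $W$ uniform on $(0,1)$. Let $\pi=p$ if $W>\tau$ and $\pi=-h$ otherwise. Then $\pi$ has the law of $B_1$ and attains (1). Since $\pi$ takes only two values, $E[U-EU\mid\pi]=a\pi$ for some $a$. Multiplying by $\pi$ and taking expectations gives $a=\psi(U)$, and Jensen's inequality gives the comparison. This proves the first inequality of the lemma.

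For the second, pad the coefficients with zeros to length $m$. The function $a\mapsto\psi(\sum_{r\le m}a_rB_r)$ is convex and symmetric. Its value does not increase when every coefficient is replaced by the average coefficient. Taking $j=m=1$ shows that $c$ is nondecreasing. □

Put $m=\lfloor\sqrt n\rfloor$ and $G=G_\tau(m)$. For the lower bound, apply Proposition 1 with $k=m$ and Bernoulli$(1-\tau)$ demands. Give any remaining players zero demand.

For the upper bound, let
$$\mathcal Y=\{y\in\mathbb R_+^N:y(R)\le c(R)\text{ for all }R\subseteq N\}.$$
The dual-based allocation $y$ of any coalition $S$, extended by zeros, belongs to $\mathcal Y$. Indeed, (1) and Lemma 2 give $y(R)\le c(R\cap S)\le c(R)$, and $y_i\ge c(S)-c(S\setminus\{i\})\ge0$ for $i\in S$.

*The first scheme.* Order the players by decreasing $c_i$, with ties broken once and for all. In coalition $S$, let $l^1$ charge $c_i/G$ to each member among the first $m$ of $S$, and zero to the others. This scheme is population monotonic, and it is admissible by Lemma 2.

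*The second scheme.* Start with $N_1=N$. While $|N_j|\ge m+1$, choose a set $K_j\subseteq N_j$ of size $m+1$ and a number $\eta_j$ so as to maximize $\eta_j$ subject to $\eta_j\mathbf 1_{K_j}\in\mathcal Y$. Then set $N_{j+1}=N_j\setminus K_j$.

Since $n<(m+1)^2$, the procedure takes $J\le m$ steps. It gives $\eta_1\ge\dots\ge\eta_J$. Put $e_i=\eta_j$ for $i\in K_j$, and $e_i=0$ for $i\in N_{J+1}$. Lemma 2 yields
$$e(S)\le\sum_{j\le J}c(S\cap K_j)\le G\,c(S).$$
Thus $l^2_{i,S}=e_i/G$ is admissible.

*Covering the cost.* We claim that for every $y\in\mathcal Y$ and $t\ge0$,
$$|\{i:e_i\le t<y_i\}|\le m.\tag{A.1}$$
Let $j$ be the first index with $\eta_j\le t$, or $j=J+1$ if there is none. Then $\{i:e_i\le t\}=N_j$. If $j=J+1$, this set has at most $m$ members. Otherwise, $m+1$ members of $N_j$ with $y_i>t\ge\eta_j$ would contradict the maximality of $\eta_j$. This proves (A.1).

Now let $y$ be the dual-based allocation of $S$. Since $y(S)=c(S)$ and $y_i\le c_i$,
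$$
\begin{aligned}
c(S)-e(S)&\le\sum_{i\in S}(y_i-e_i)^+=\int_0^\infty|\{i\in S:e_i\le t<y_i\}|\,dt\\
&\le\int_0^\infty\min\{m,\ |\{i\in S:c_i>t\}|\}\,dt=G\,l^1(S).
\end{aligned}
$$
Hence $c(S)\le G\,l^1(S)+G\,l^2(S)$, and (2) completes the proof. □

### Proof of Corollary 1

The variables $(B_1+\dots+B_m)/\sqrt m$ converge in law to a standard normal and have unit variance. They therefore converge in $L^1$ under a suitable coupling. It follows that $G_\tau(m)\sim\sqrt m/\kappa_\tau$, which gives the first statement.

For the second, let $m=\lfloor\sqrt n\rfloor$ and $\beta=1-\tau\le1/m^2$. Measure costs in units of $p+h$. A single Bernoulli$(\beta)$ newsvendor has cost $\beta\tau$. If $m$ independent ones jointly order one unit, their cost is at most
$$\beta\tau^m+\tau\binom m2\beta^2\le\tfrac32\beta\tau.$$
Their optimal cost is at least $\beta\tau$ by Lemma 2. Thus $2m/3\le G_\tau(m)\le m$, and Proposition 2 applies. □

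### Proof of Lemma 1

The minimum can only decrease as $S$ grows, and the choice $R=S$ shows that $l(S)\le c(S)$. Hence $l$ is admissible.

If $w(S)=0$, take $K=S$. Otherwise, let $R$ attain the minimum and put $K=S\setminus R$. The hypothesis gives $c(R)>0$ and $c(R)/w(R)\ge c(R)^{-1/3}$. By the arithmetic–geometric mean inequality,
$$l(S)=c(R)+\frac{c(R)}{w(R)}\,w(K)\ \ge\ c(R)+3\cdot\frac{w(K)}{3\,c(R)^{1/3}}\ \ge\ 4\Big(\frac{w(K)}3\Big)^{3/4}=\frac{w(K)^{3/4}}{\theta}.$$
Subadditivity gives $c(S)\le c(R)+c(K)\le l(S)+c(K)$. □

### Proof of Proposition 3

*Upper bound.* Let $C$ be the covariance matrix. Divide all costs by $\kappa_\tau$, so that $c(S)^2=\sum_{i,j\in S}C_{ij}$. Put $\bar\sigma(S)=(\sum_{i\in S}\sigma_i^2)^{1/2}$. Since $C$ has nonnegative entries, $\bar\sigma(S)\le c(S)$. The variance-proportional scheme $\sigma_i^2/\bar\sigma(S)$ is therefore admissible, and its revenue is $\bar\sigma(S)$.

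The function $\frac12u^\top Cu-\sum_i\log u_i$ attains a minimum over $u>0$, because $u^\top Cu\ge\sum_i\sigma_i^2u_i^2$ there. At the minimum, $u_i(Cu)_i=1$ for all $i$. Hence the matrix $Q_{ij}=u_iC_{ij}u_j$ is doubly stochastic, and $u^\top Cu=n$. Define
$$d_i=\frac{(Cu)_i}{\sqrt n}=\frac1{u_i\sqrt n},\qquad w_i=(\sigma_id_i)^{2/3}.$$
The Cauchy–Schwarz inequality gives $d(R)=\mathbf 1_R^\top Cu/\sqrt n\le c(R)$. Hölder's inequality then gives
$$w(R)\le\bar\sigma(R)^{2/3}d(R)^{2/3}\le c(R)^{4/3},$$
so Lemma 1 applies.

For $i\ne j$, we have both $C_{ij}\le\rho\sigma_i\sigma_j$ and $C_{ij}=nd_id_jQ_{ij}$. Taking the geometric mean,
$$C_{ij}\le\sqrt{\rho n}\,(w_iw_j)^{3/4}Q_{ij}^{1/2}.$$
For any $K$, the Cauchy–Schwarz inequality yields
$$\sum_{i,j\in K}(w_iw_j)^{3/4}Q_{ij}^{1/2}\le\Big(\sum_{i,j\in K}w_iw_j\Big)^{1/2}\Big(\sum_{i,j\in K}\sqrt{w_iw_j}\,Q_{ij}\Big)^{1/2}\le w(K)^{3/2}.$$
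The last step uses $\sqrt{w_iw_j}\le(w_i+w_j)/2$ and the row and column sums of $Q$. Adding the diagonal terms and taking square roots, we obtain
$$c(K)\le\bar\sigma(K)+(\rho n)^{1/4}w(K)^{3/4}.\tag{A.2}$$
With $l$ and $K$ from Lemma 1,
$$c(S)\le\big(1+\theta(\rho n)^{1/4}\big)\,l(S)+\bar\sigma(S).$$
The upper bound follows from (2).

*Lower bound.* Put $b=\lceil1/\rho\rceil$, $a=(n/(3b))^{1/4}$, and $m=\lfloor a^2\rfloor$. Note that $\frac34a=\theta(n/b)^{1/4}$. If $m=0$, the claim is trivial. Otherwise, take the regional game with $m$ regions, $k=3m$, and standard normal $Z_r$. By Proposition 1, its gap is at least $\frac34\sqrt m\ge\frac34a-1$.

Replace each player $i$ of region $r$ by a group of $b$ players with demands
$$X_{i,j}=\frac{Z_r}{\sqrt b}+\xi_{i,j}-\frac1b\sum_{j'=1}^b\xi_{i,j'},\qquad j=1,\dots,b,\tag{A.3}$$
where the $\xi_{i,j}$ are new independent standard normal variables. Every variance is one. The correlation is $1/b\le\rho$ between members of different groups in the same region, and zero for all other pairs.

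The total demand of a group is $\sqrt b\,Z_r$. Take a $\gamma$-PMAS of the new game, restrict it to unions of groups, add the charges within each group, and divide by $\sqrt b$. The result is a $\gamma$-PMAS of the regional game, so the same lower bound holds. The new game has $3m^2b\le n$ players. Give any remaining players independent standard normal demands. □

### Proof of Proposition 4

For the lower bound, apply Proposition 1 with Bernoulli$(1-\tau)$ demands, $m=\lfloor\sqrt{n/3}\rfloor$, and $k=3m$. It gives
$$\Gamma^F(n,\tau)\ge\tfrac34G_\tau(m)\sim\theta n^{1/4}/\kappa_\tau.$$
The upper bound uses the following lemma.

**Lemma 3.** *For every $\kappa\in(0,\kappa_\tau)$ there is $\delta\in(0,1]$ with the following property. Let $Z_r$ be finitely many independent integrable variables. Let $g_r$ be nondecreasing functions such that, almost surely, $|g_r(Z_r)|\le\delta$, and suppose $Eg_r(Z_r)=0$ and $\sum_rEg_r(Z_r)^2\le1$. Then some price $\pi$, possibly on an enlarged probability space, satisfies*
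$$E[\pi Z_r]\ge\kappa\,E[g_r(Z_r)Z_r]\quad\text{for every }r.$$

*Proof of Lemma 3.* Choose $\varepsilon>0$ with $\kappa_\tau/\sqrt{1+\varepsilon}>\kappa$. Let $W=\sum_rg_r(Z_r)+\xi$, where $\xi$ is an independent centered normal variable chosen so that $\operatorname{Var}W=1+\varepsilon$. Let $q$ be the $\tau$-quantile of $W$. Put $\pi=p$ if $W>q$ and $\pi=-h$ otherwise.

Let $f_r$ be the density of $W-g_r(Z_r)$. By independence, $E[\pi\mid Z_r]=H_r(g_r(Z_r))$ for a function $H_r$ with
$$H_r'(x)=(p+h)f_r(q-x).$$

Consider any sequence of instances, and of indices $r$, along which $\delta\to0$. By the Lindeberg central limit theorem, both $W$ and $W-g_r(Z_r)$ converge in law to $\mathcal N(0,1+\varepsilon)$. Their characteristic functions are bounded in modulus by $e^{-\varepsilon t^2/2}$. Fourier inversion therefore shows that $f_r$ converges uniformly to the limiting density. Also, $q\to\sqrt{1+\varepsilon}\,\Phi^{-1}(\tau)$. Hence
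$$\inf_{|x|\le\delta}H_r'(x)\to\kappa_\tau/\sqrt{1+\varepsilon}>\kappa.$$

The sequence was arbitrary. So, for small enough $\delta$, we have $H_r'\ge\kappa$ on $[-\delta,\delta]$ in every instance and for every $r$. Then $H_r(g_r(Z_r))-\kappa g_r(Z_r)$ is a nondecreasing function of $Z_r$ with mean zero. Its product with $Z_r$ has nonnegative expectation, as required. □

Fix $\kappa\in(0,\kappa_\tau)$, take $\delta$ from Lemma 3, and put $M=(p+h)/\delta$.

Consider a factor game with at most $n$ players. Players with constant demand may be deleted and charged zero. By Lemma 2, every nonempty coalition then has positive cost. Approximating the factors in $L^1$ changes all these costs, and hence the gap, by an arbitrarily small proportion. We may therefore assume that every factor is nonconstant and has finite support, and that no row of $A$ is zero.

*Step 1: Fixed fees.* Let $\mathcal G_r$ be the set of nondecreasing functions $g$ on the support of $Z_r$ with mean zero and $\max g-\min g\le p+h$. This set is compact. For $s\ge0$, define
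$$V_r(s)=\min\{Eg(Z_r)^2:g\in\mathcal G_r,\ E[g(Z_r)Z_r]=\sqrt s\},$$
with value $\infty$ if no such $g$ exists. Clearly $V_r(0)=0$.

The function $V_r$ is convex. Suppose $g$ and $g'$ attain $V_r(s)$ and $V_r(s')$. For $\lambda\in(0,1)$ with $s''=\lambda s+(1-\lambda)s'>0$, put
$$g''=\frac{\lambda\sqrt s\,g+(1-\lambda)\sqrt{s'}\,g'}{\sqrt{s''}}.$$
The two coefficients sum to at most one, so $g''\in\mathcal G_r$. Moreover, $E[g''(Z_r)Z_r]=\sqrt{s''}$. The Cauchy–Schwarz inequality gives $(g'')^2\le\lambda g^2+(1-\lambda)(g')^2$, which proves convexity.

The set $\mathcal S=\{s\ge0:\sum_rV_r(s_r)\le M^2\}$ is a continuous image of a compact set, and it contains a strictly positive vector. Choose $s\in\mathcal S$ to maximize $\prod_id_i(s)$, where
$$d_i(s)=\frac1M\sum_rA_{ir}\sqrt{s_r}.$$
Write $d_i=d_i(s)>0$. If $g_r$ attains $V_r(s_r)$, the functions $g_r/M$ satisfy the hypotheses of Lemma 3. Together with (1), that lemma gives
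$$\kappa\,d(R)\le c(R)\quad\text{for all }R.\tag{A.4}$$
Thus the fixed fees $\kappa d_i$ form an admissible scheme.

*Step 2: Comparison with dual-based allocations.* Fix a coalition $K$ and put $y_i=E[\pi_KX_i]$. Then $y(K)=c(K)$ and $y_i\le c_i$.

The price $\pi_K$ is nondecreasing in every factor, so $g_r'=E[\pi_K\mid Z_r]$ belongs to $\mathcal G_r$. These variables are projections of $\pi_K$ onto mutually orthogonal subspaces. Hence $\sum_rE(g_r')^2\le E\pi_K^2\le1$. With $s_r'=(E[g_r'Z_r])^2$, we have
$$\sum_rV_r(s_r')\le1,\qquad y_i=\sum_rA_{ir}\sqrt{s_r'}.$$
Put $\Delta_r=(s_r'-s_r)^+$ and $z_i=\sum_rA_{ir}\sqrt{\Delta_r}$. Then
$$z_i\le y_i\le c_i,\qquad y_i\le Md_i+z_i.\tag{A.5}$$

For $0<t\le M^{-2}$, convexity gives
$$V_r(s_r+tM^2\Delta_r)\le V_r(s_r)+tM^2V_r(s_r').$$
The right-hand sides sum to at most $(1+t)M^2$. Since $V_r$ is convex and vanishes at zero, the vector $s^t=(s+tM^2\Delta)/(1+t)$ lies in $\mathcal S$. By the triangle inequality in $\mathbb R^2$,
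$$d_i(s^t)^2\ge\frac{d_i^2+tz_i^2}{1+t}.$$
The optimality of $s$ now implies $\prod_i(1+tz_i^2/d_i^2)\le(1+t)^n$. Comparing first-order terms as $t\downarrow0$ yields
$$\sum_iz_i^2/d_i^2\le n.\tag{A.6}$$

*Step 3: The weights control the cost.* Put $v_i=(c_id_i)^{2/3}$ if $d_i\le n^{-1/8}c_i$, and $v_i=0$ otherwise. These weights do not depend on $K$.

If $v_i=0$, then $y_i\le c_i\le n^{1/8}d_i$. If $v_i>0$, then (A.5) gives
$$y_i\le Md_i+\sqrt{c_iz_i}=Md_i+v_i^{3/4}\,(z_i^2/d_i^2)^{1/4}.$$
Sum over $i\in K$, and apply Hölder's inequality and (A.6). For every $K$, we obtain
$$c(K)\le(M+n^{1/8})\,d(K)+n^{1/4}v(K)^{3/4}.\tag{A.7}$$

*Step 4: The cost controls the weights.* Fix a nonempty $R$, and call $i\in R$ *large* if $c_i>c(R)/M$. If there are $j\ge1$ large players, Lemma 2 gives $\psi(B_1+\dots+B_j)<M$. This quantity tends to infinity with $j$. Hence $j\le j_0$, where $j_0$ depends only on $\tau$ and $\kappa$. Each large player satisfies
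$$v_i\le n^{-1/12}c_i^{4/3}\le n^{-1/12}c(R)^{4/3}.$$

Let $R'$ consist of the other members of $R$, and put $a=(\sum_{i\in R'}c_i^2)^{1/2}$. We claim that $a\le c(R)/\kappa$. This is immediate if $a\le c(R)$, since $\kappa<1$. Otherwise, the variables $c_iB_i/a$, $i\in R'$, are bounded in absolute value by $(p+h)/M=\delta$, and their variances sum to one. Lemmas 2 and 3 then give
$$c(R)\ge\psi\Big(\sum_{i\in R'}c_iB_i\Big)\ge\kappa\sum_{i\in R'}c_i^2/a=\kappa a,$$
which proves the claim.

By Hölder's inequality and (A.4), $v(R')\le a^{2/3}d(R)^{2/3}\le(c(R)/\kappa)^{4/3}$. Adding the large players gives
$$v(R)\le\big(\lambda_nc(R)\big)^{4/3},\qquad\lambda_n=\big(\kappa^{-4/3}+j_0n^{-1/12}\big)^{3/4}.$$

*Step 5: Conclusion.* Apply Lemma 1 with $w=v/\lambda_n^{4/3}$. By (A.7),
$$c(S)\le\big(1+\lambda_n\theta n^{1/4}\big)\,l(S)+\frac{M+n^{1/8}}{\kappa}\cdot\kappa\,d(S).$$
By (2),
$$\Gamma^F(n,\tau)\le1+\lambda_n\theta n^{1/4}+\frac{M+n^{1/8}}{\kappa}.$$
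The constants $M$ and $j_0$ do not depend on the game or on $n$, and $\lambda_n\to1/\kappa$. Therefore $\limsup_n\Gamma^F(n,\tau)/n^{1/4}\le\theta/\kappa$. Letting $\kappa\uparrow\kappa_\tau$ completes the proof. □
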